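# The minimax regret of online time allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks are offered to an agent at the times of a Poisson process. An accepted task occupies her for its duration and pays a noisy reward, whose mean is an unknown Hölder function of that duration. For Hölder exponents $\beta\le1$, we determine the minimax regret up to a factor depending only on $\beta$, jointly in the horizon, the arrival rate, the range of durations and the Hölder constant. This removes from the bound of Boursier, Garrec, Perchet and Scarsini (2021) a logarithm, a power of the arrival rate, and the need for bounded durations. For every $\beta>1$, the same policy attains the faster optimal order $T^{(\beta+1)/(2\beta+1)}$, again without a logarithm and for an arbitrary law of durations.

## 1 Introduction

**Motivation.** A worker who takes a job gives up the offers that arrive before it ends. She must therefore learn both what jobs pay and what her time is worth. Boursier et al. (2021) studied this problem with offers arriving at rate $\lambda$, durations in $[0,C]$, and an $(L,\beta)$-Hölder mean reward with $\beta\le1$. For rewards and noise of unit scale, their main theorem bounds the regret at time $T$ by a multiple of

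$$\lambda C\,L^{\frac1{2\beta+1}}(\lambda T+1)^{\frac{\beta+1}{2\beta+1}}\sqrt{\ln(\lambda T+1)}.\tag{1.1}$$

They showed that the exponent of $T$ is optimal. The bound deteriorates quickly, however, when offers are frequent or tasks can be long, which is when selecting tasks matters most. We show that most of this deterioration is avoidable.

**Organization and main contributions.** Section 2 sets up the model, with durations in $[A,C]$ and $0\le A<C\le\infty$. The original setting is $A=0$, $C<\infty$. Still at unit reward scale, put

$$N=\frac{T}{A+1/\lambda},\qquad \Lambda=L\min\{C-A,\ A+1/\lambda\}^\beta .$$

Section 3 gives an acceptance rule with regret $O(\sqrt N)$ when the reward function is known. Section 4 combines this rule with an optimistic regression method. Together with the lower bound of Appendix A, it shows that the minimax regret has order

$$\min\Big\{N,\ \sqrt N+\Lambda^{\frac1{2\beta+1}}N^{\frac{\beta+1}{2\beta+1}}\Big\},\tag{1.2}$$

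with constants depending only on $\beta$. For $\beta\le1$, this holds for all parameters with $N\ge1$. For $\beta>1$, our upper bound has $\sqrt N\ln^2(eN)$ in place of $\sqrt N$. It is therefore exact once the last term dominates, in particular for fixed parameters and large $T$.

The table gives examples with $L=1$ and $\lambda,T\ge1$.

| Setting | Bound (1.1) | Minimax order |
|---|---|---|
| $\beta=1$, durations in $[0,1]$ | $\lambda^{5/3}T^{2/3}\sqrt{\ln(\lambda T+1)}$ | $\lambda^{1/3}T^{2/3}+\sqrt{\lambda T}$ |
| $\beta=1$, durations in $[0,\infty)$ | none | $\lambda^{1/3}T^{2/3}+\sqrt{\lambda T}$ |
| $\beta=1$, durations in $[1,2]$ | $\lambda^{5/3}T^{2/3}\sqrt{\ln(\lambda T+1)}$ | $T^{2/3}$ |
| $\beta=2$, durations in $[1,2]$ | as for $\beta=1$ | $T^{3/5}$ |

Appendix A also treats rewards that depend on $d$ covariates. The proofs are in Appendices B–E.

**Related work.** György et al. (2007) maximize reward per unit time with finitely many contexts. Like Boursier et al. (2021), they charge for time at a lower confidence bound on the optimal rate. Neely (2021) and Wei et al. (2024) learn this rate by stochastic approximation. The latter allow general reward classes, but their bounds contain logarithms and powers of the ratio of the longest to the shortest round, which is $1+\lambda C$ when $A=0$. Neely (2026) also assumes durations bounded above and below.

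Using past average earnings as a threshold is an old idea in foraging theory (McNamara and Houston, 1985) and renewal optimization (Neely, 2013). We add a bonus to this rule and prove a guarantee that is free of $C$ and allows the reward estimates to change arbitrarily.

Binning for bandits with covariates was developed by Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Our lower bound uses the hypercube construction customary in that literature. For $\beta>1$, local polynomials give rates that are optimal up to logarithms for regular context distributions (Hu et al., 2022) and for a continuum of arms (Liu et al., 2021).

Our estimator borrows layered sampling from Auer (2002) and determinant doubling from the barycentric spanners of Awerbuch and Kleinberg (2008). It controls failures of optimism in expectation, as MOSS does (Audibert and Bubeck, 2009). To avoid paying a logarithm in every bin, we initialize each bin from its neighbours, by an argument in the spirit of the discrete Remez inequality of Yomdin (2011).

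## 2 Model and benchmark

### 2.1 The allocation problem

In round $n$, the agent waits for a time $S_n$, exponential with mean $\mu=1/\lambda$. She then sees a duration $X_n\in[A,C]$, drawn from an unknown law $P$. These two variables are independent of each other and of the past. She chooses $a_n\in\{0,1\}$. If $a_n=1$, she works for time $X_n$ and receives $Y_n=r(X_n)+\xi_n$.

We assume that $|r|\le V$ and that $\xi_n$ is centered and $V^2$-subgaussian conditionally on everything preceding it. In the notation of Boursier et al. (2021), one can take $V=\max(\sigma,D-E)$. The last round is

$$\theta=\min\Big\{n:\ \sum_{i\le n}(S_i+X_ia_i)>T\Big\}.$$

For the analysis, we let policies continue beyond round $\theta$.

### 2.2 The optimal reward rate

Write $P[\cdot]$ for integration over a fresh duration $X\sim P$. For a bounded function $g$, let $c(g)$ be the unique $c\ge0$ such that

$$P\big[(g(X)-cX)_+\big]=\mu c.\tag{2.1}$$

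Boursier et al. (2021) identify $c^*=c(r)$ as the optimal reward per unit time. Let $\mathcal A=\{x:r(x)>c^*x\}$ be the set of profitable durations.

### 2.3 Regret and choice of units

We use their definition of regret,

$$R(T)=c^*T-\mathbb E\sum_{n\le\theta}r(X_n)a_n .$$

Set $\tau=A+\mu$, $N=T/\tau$ and $\ell=\min\{C-A,\tau\}$, and assume $N\ge1$.

Theorems are stated in the original units. In algorithms, auxiliary statements and proofs, we rescale rewards and time so that $V=\tau=1$. Then $T=N$, $\mu\le1$, and $\mu+x\ge1$ for every duration $x$. The letter $\kappa$ denotes a positive constant that may change from line to line and depends only on $\beta$ and, where present, the dimension $d$.

The first lemma shows that underestimating $r$ lowers the rate only by an average of the error.

**Lemma 2.1.** *If $|g|\le1$, then $c(g)\le1$. If moreover $g\ge r-U$ for some function $U\ge0$, then*

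$$c(g)\ge c^*-\frac{P[U\mathbf 1_{\mathcal A}]}{\mu+P[X\mathbf 1_{\mathcal A}]}.$$

## 3 Warm up: a known reward function

Suppose that before round $n$ the agent holds a function $g_n:[A,C]\to[-1,1]$, computed from earlier rounds, which she treats as her reward function. She charges for time at her average earnings so far, increased by a bonus.

> **Algorithm 1: running-average rule**
>
> Let $b(t)=36(Nt)^{1/4}$, $t_0=1$, $W_0=0$ and $c_0=b(1)$. In round $n$:
>
> 1. Accept if and only if $g_n(X_n)\ge c_{n-1}X_n$.
> 2. Set $t_n=t_{n-1}+\mu+X_na_n$ and $W_n=W_{n-1}+g_n(X_n)a_n$.
> 3. Set $c_n=(W_n+b(t_n))/t_n$.

**Proposition 3.1.** *For every such sequence $(g_n)$, we have $\mathbb E t_\theta\le9N$ and*

$$\mathbb EW_\theta\ge N\,\mathbb E\Big[\inf_{n\ge1}c(g_n)\Big]-\kappa\sqrt N,$$

*where $\kappa$ is universal.*

Taking $g_n=r$ gives the following bound.

**Theorem 3.2.** *When $r$ is known, Algorithm 1 has $R(T)\le\kappa V\sqrt{T/(A+1/\lambda)}$ for a universal $\kappa$.*

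**Remark 3.3.** The corresponding bound of Boursier et al. (2021) has order $\lambda CV\sqrt{\lambda T+1}$. In Algorithm 1, the bonus prevents the agent from accepting any task longer than her clock $t_{n-1}$. This is why the maximal duration plays no role.

## 4 Bandit feedback

From now on $r$ is unknown. Fix $\beta>0$ and put $k=\lceil\beta\rceil-1$.

**Definition 4.1.** A function $f$ is *$(L,\beta)$-Hölder* if, for every $z_0$ in its domain, some polynomial $Q$ of degree at most $k$ satisfies $|f(z)-Q(z)|\le L\|z-z_0\|_\infty^\beta$ throughout the domain.

For $\beta\le1$ this is the usual condition. For $\beta>1$ it follows from the usual one by Taylor's formula.

We first construct optimistic estimates of an $(L,\beta)$-Hölder function $f:[0,1]^d\to[-1,1]$. The main theorem needs only $d=1$. In round $n$, a point $Z_n$ and a decision $a_n$ are chosen in any way from the past. If $a_n=1$, the estimator receives the sample $(Z_n,Y_n)$, where $Y_n=f(Z_n)+\xi_n$ and $\xi_n$ is conditionally centered and $1$-subgaussian.

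**Lemma 4.2.** *There is $\kappa_0=\kappa_0(k,d)$, equal to $0$ when $k=0$, with the following property. Tile $[0,\rho]^d$ by $\rho^d$ closed unit cubes. Suppose that a polynomial $Q$ of degree at most $k$ satisfies $|Q|\le\Delta$ somewhere in each of more than $\kappa_0\rho^{d-1}$ cubes. Then $|Q|\le\Delta$ on the whole of one cube.*

**A layer of precision $\delta$.** Let $\delta=2^{-j}$ with $j\ge1$, and let $m=\delta^{-2}$. Let $q\ge1$ be the smallest power of two with $Lq^{-\beta}\le\delta$. Partition $[0,1]^d$ into $q^d$ equal cubic bins.

For a bin $B$ with lower corner $z_B$, let $\phi_B(z)\in\mathbb R^p$ list the monomials of degree at most $k$ in $q(z-z_B)$. For $\rho\in\{1,2,4,\dots,q\}$, let $B^\rho$ be the dyadic cube of $\rho^d$ bins that contains $B$.

At any time the layer *covers* some points, at which it provides an estimate $\hat f$. It receives samples only at points that it does not currently cover. Each bin $B$ goes through three steps.

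1. *Pilot.* The first $m$ samples received in $B$ form its pilot. Until the pilot is complete, no point of $B$ is covered.

2. *Initialization.* When the pilot is completed, let $\rho_B$ be the smallest $\rho$ for which more than $\kappa_0\rho^{d-1}$ bins of $B^\rho$ have complete pilots. Choose $\hat\gamma\in\mathbb R^p$ to minimize the maximum, over the complete pilots in $B^{\rho_B}$, of
$$\Big|\frac1m\sum_{(Z,Y)\text{ in the pilot}}\big(Y-\langle\hat\gamma,\phi_B(Z)\rangle\big)\Big|.$$
Set $\eta_B=\rho_B^{-(k+\beta+d+1)}$. If no such $\rho$ exists, set $\rho_B=\infty$, $\hat\gamma=0$ and $\eta_B=\delta$. In either case, start with the basis $v_i=\eta_Be_i$ of $\mathbb R^p$ and the values $y_i=\eta_B\hat\gamma_i$.

3. *Stages $s=1,2,\dots$* For $z\in B$, write $\phi_B(z)=\sum_i\alpha_i(z)v_i$. The point $z$ is covered if $\max_i|\alpha_i(z)|\le2$, and then $\hat f(z)=\sum_i\alpha_i(z)y_i$. A sample at an uncovered point $z$ goes into bucket $(i,\operatorname{sign}\alpha_i(z))$, where $i$ is the first index with $|\alpha_i(z)|>2$. When a bucket $(i,\pm)$ holds $sm$ samples, replace $(v_i,y_i)$ by its average of $(\phi_B(Z),Y)$. Then empty all buckets and begin the next stage.

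For $\beta\le1$, this amounts to using the pilot mean on the whole bin. Define

$$\mathcal M(\delta)=1+(L/\delta)^{d/\beta}+\mathbf 1\{\beta>1\}\ln^{4d}(e/\delta).$$

**Lemma 4.3.** *Let $n_B$ be the number of samples that bin $B$ ever receives.*

*(i) On every sample path, $\sum_Bn_B^2\le\kappa\delta^{-4}\mathcal M(\delta)$.*

*(ii) There are random variables $G_B$ such that $|\hat f(z)-f(z)|\le\delta G_B$ at all times and all covered $z\in B$. For each $u\ge1$, the moment $\mathbb EG_B^u$ is bounded by a constant depending only on $u,\beta,d$.*

**The optimistic estimate.** Fix an accuracy $\varepsilon\in(0,1)$. For each $j\ge1$, run a layer of precision $\delta_j=2^{-j}$, with estimate $\hat f_j$. Add a layer $0$ that has one bin, covers every point, and has $\hat f_0=0$ and $\delta_0=G_B=1$.

Before round $n$, let $j=j(z)$ be the largest index such that layers $0,\dots,j$ all cover $z$. It is finite because a layer $j\ge1$ without samples covers nothing. Define $g_n(z)$ as the projection onto $[-1,1]$ of

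$$\hat f_j(z)+\delta_jw_j,\qquad w_j=\sqrt{\delta_j/\varepsilon}.\tag{4.1}$$

A sample at $z$ is given to layer $j(z)+1$ only.

**Proposition 4.4.** *For every $z\in[0,1]^d$,*

$$\mathbb E\sup_{n\ge1}\big(f(z)-g_n(z)\big)_+\le\kappa\varepsilon.\tag{4.2}$$

*Moreover,*

$$\mathbb E\sum_{n\ge1}a_n\big(g_n(Z_n)-f(Z_n)-2\varepsilon\big)_+\le\kappa\,\mathcal M(\varepsilon)/\varepsilon.\tag{4.3}$$

**The policy.** Few long tasks fit in the horizon, so their rewards can be estimated less accurately. We use an accuracy proportional to $\mu+x$ at duration $x$. Put

$$\Lambda=\frac{L\ell^\beta}{V},\qquad H=(\Lambda\sqrt N)^{\frac1{2\beta+1}},\qquad \chi=\begin{cases}1&\text{if }\beta\le1,\\ \ln^2(eN)&\text{if }\beta>1.\end{cases}$$

Our main result is the following.

**Theorem 4.5.** *Let $\beta>0$ and let $r$ be $(L,\beta)$-Hölder. For every law of durations on $[A,C]$, Algorithm 2 satisfies*

$$R(T)\le\kappa V\min\Big\{N,\ \chi\sqrt N+\Lambda^{\frac1{2\beta+1}}N^{\frac{\beta+1}{2\beta+1}}\Big\},$$

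*where $\kappa$ depends only on $\beta$.*

By Theorem A.1, this is optimal up to the value of $\kappa$ whenever $\beta\le1$ or $H\ge\ln^2(eN)$.

> **Algorithm 2: bandit feedback**
>
> 1. Set $\varepsilon=\max\{\chi,H\}/\sqrt N$. If $\varepsilon\ge1$, decline every task. Otherwise continue.
> 2. Split $[A,C]$ into $I_0=\{x:\mu+x\le2\}$ and the nonempty sets $I_i=\{x:2^i<\mu+x\le2^{i+1}\}$, $i\ge1$.
> 3. If $2^i\varepsilon\ge1$, set $g_n=1$ on $I_i$. Otherwise map the closure of $I_i$ affinely onto $[0,1]$ and define $g_n$ on $I_i$ by (4.1). Use Hölder constant $2^{i\beta}\Lambda$, accuracy $2^i\varepsilon$, and the accepted tasks in $I_i$ as samples.
> 4. Run Algorithm 1 with these functions $g_n$.

## 5 Conclusion

For $\beta\le1$, the minimax regret of time allocation is governed by two numbers: the effective horizon $N$ and the roughness $\Lambda$ of the reward over the shortest durations. The same holds for $\beta>1$ when $H\ge\ln^2(eN)$. For smaller $H$, where the reward is nearly a polynomial on those durations, our bounds differ by a factor of order at most $\ln^2(eN)$, and we have not closed this gap. As in the original algorithm, the horizon, the arrival rate and the parameters of the class are inputs to the policy.

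# Appendix

## A Lower bound and covariates

### A.1 Lower bound

**Theorem A.1.** *Fix $\beta,L,V,\lambda,A,C$ and $T$ with $N\ge1$. For every policy, there are a law $P$ on $[A,C]$ and an $(L,\beta)$-Hölder function with $|r|\le V$ such that, under Gaussian noise of variance $V^2$,*

$$R(T)\ge\kappa^{-1}V\min\Big\{N,\ \sqrt N+\Lambda^{\frac1{2\beta+1}}N^{\frac{\beta+1}{2\beta+1}}\Big\}.$$

*This remains true if the policy is told $P$.*

### A.2 Covariates

Suppose that each offer also displays a covariate $Z_n\in[0,1]^d$, and that its mean reward is $r(Z_n)$. The pairs $(X_n,Z_n)$ are i.i.d. with an arbitrary unknown joint law. Boursier et al. (2021) suggest adding covariates in their conclusion.

**Theorem A.2.** *For every $\beta>0$, $d\ge1$, $L\ge V$ and $N\ge1$, the minimax regret over $(L,\beta)$-Hölder rewards is*

$$V\min\Big\{N,\ (L/V)^{\frac d{2\beta+d}}N^{\frac{\beta+d}{2\beta+d}}\Big\}$$

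*up to factors depending only on $\beta$ and $d$.*

## B Proofs of Section 2

**Proof of Lemma 2.1.** By (2.1), $\mu c(g)\le(1-Ac(g))_+$. Since $A+\mu=1$, this gives $c(g)\le1$.

The integral $P[X\mathbf 1_{\mathcal A}]$ is finite, because $\mathcal A$ is bounded if $c^*>0$ and is $P$-null if $c^*=0$. Equation (2.1) implies $\mu c(g)\ge P[(g-c(g)X)\mathbf 1_{\mathcal A}]$, with equality for $g=r$. Hence

$$c(g)\ge\frac{P[g\mathbf 1_{\mathcal A}]}{\mu+P[X\mathbf 1_{\mathcal A}]},\qquad c^*=\frac{P[r\mathbf 1_{\mathcal A}]}{\mu+P[X\mathbf 1_{\mathcal A}]}.$$

Subtracting proves the claim. ∎

## C Proofs of Section 3

**Proof of Proposition 3.1.** Write $\underline c=\inf_nc(g_n)\in[0,1]$ and $\psi(t)=N^{1/4}t^{-3/4}$, so that $b(t)=36t\psi(t)$.

*Step 1: the clock.* By induction, $W_n\ge0$ and $c_n\ge b(t_n)/t_n\ge1/t_n$. An accepted task therefore has $X_n\le1/c_{n-1}\le t_{n-1}$, and

$$t_n\le3t_{n-1}.\tag{C.1}$$

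Since $S_1+\dots+S_{\theta-1}\le N$, the variable $\theta-1$ is at most a Poisson variable of mean $N/\mu$. Also $t_{\theta-1}\le1+\mu(\theta-1)+N$. Thus $\mathbb Et_\theta\le3(1+2N)\le9N$.

The definition of $\theta$ gives $N-t_\theta\le\sum_{n\le\theta}(S_n-\mu)$. By Wald's second identity,

$$\mathbb E(N-t_\theta)_+\le\sqrt{\mu^2\,\mathbb E\theta}\le\sqrt{2N}.\tag{C.2}$$

*Step 2: increments of the threshold.* The update rule gives

$$c_n-c_{n-1}=\frac{(g_n(X_n)-c_{n-1}X_n)_+-\mu c_{n-1}}{t_n}+\frac{b(t_n)-b(t_{n-1})}{t_n}.\tag{C.3}$$

We have $b'(t)/t=-12\psi'(t)$. By (C.1),

$$\frac{b(t_n)-b(t_{n-1})}{t_n}\ge\int_{t_{n-1}}^{t_n}\frac{b'(t)}{3t}\,dt=4\big(\psi(t_{n-1})-\psi(t_n)\big).\tag{C.4}$$

Define

$$\zeta_n=\mu c(g_n)-\big(g_n(X_n)-c(g_n)X_n\big)_+,\qquad M_n=\sum_{i\le n}\frac{\zeta_i}{t_{i-1}}.$$

The positive part lies in $[0,1]$. By (2.1), its mean given the first $n-1$ rounds is $\mu c(g_n)\le\mu$. So $\zeta_n$ is a martingale difference with $|\zeta_n|\le1$ and conditional variance at most $\mu$. Whenever $c_{n-1}\le c(g_n)$, the first numerator in (C.3) is at least $-\zeta_n$.

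*Step 3: the last crossing of $\underline c$.* This step is pathwise. Suppose that $c_\theta<\underline c$. Since $c_0\ge\underline c$, there is an index $j\in\{1,\dots,\theta\}$ with $c_{j-1}\ge\underline c$ and $c_j,\dots,c_\theta<\underline c$. By (C.3),

$$c_j\ge c_{j-1}(1-\mu/t_j)\ge\underline c-1/t_j .$$

Sum (C.3) over $j<n\le\theta$, using (C.4) and $\zeta_n/t_n\le\zeta_n/t_{n-1}+(1/t_{n-1}-1/t_n)$. This gives

$$\underline c-c_\theta\le\frac2{t_j}+M_\theta-M_j-4\psi(t_j)+4\psi(t_\theta)\le M_\theta-M_j-2\psi(t_j)+4\psi(t_\theta),$$

where we used $\psi(t)\ge1/t$ for $t\ge1$.

For $i\ge0$, let $\nu_i=\min\{n\ge0:t_n\ge2^i\}$ and $D_i=\sup_{n\ge\nu_i}|M_n-M_{\nu_i}|$. If $2^i\le t_j<2^{i+1}$, then $M_\theta-M_j\le2D_i$ and $\psi(t_j)\ge\psi(2^{i+1})$. Consequently

$$c_\theta+4\psi(t_\theta)\ge(\underline c-\Xi)_+,\qquad\text{where }\ \Xi=2\sum_{i\ge0}\big(D_i-\psi(2^{i+1})\big)_+ .\tag{C.5}$$

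This inequality also holds, trivially, when $c_\theta\ge\underline c$.

*Step 4: the size of $\Xi$.* After $\nu_i$, the increments of $2^{i/2}M_n$ are bounded by $1$ in absolute value. Since the clock advances by at least $\mu$ per round, their conditional variances sum to at most

$$2^i\sum_{l\ge0}\frac{\mu}{(2^i+l\mu)^2}\le2.$$

The bound $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales give $\mathbb P(D_i>x)\le2\exp(2-2^{i/2}x)$. Integrate this tail and put $x_i=N2^{-i}$:

$$\mathbb E\,\Xi\le\frac{4e^2}{\sqrt N}\sum_{i\ge0}\sqrt{x_i}\,\exp\big(-2^{-3/4}x_i^{1/4}\big)\le\frac{\kappa}{\sqrt N}.\tag{C.6}$$

The last sum is bounded uniformly in $N$, because its terms are at most $\kappa\min\{x_i^{1/2},x_i^{-1/2}\}$.

*Step 5: conclusion.* We have $W_\theta=t_\theta c_\theta-b(t_\theta)$ and $(\underline c-\Xi)_+\le1$. By (C.5),

$$W_\theta\ge t_\theta(\underline c-\Xi)_+-40(Nt_\theta)^{1/4}\ge N\underline c-N\Xi-(N-t_\theta)_+-40(Nt_\theta)^{1/4}.$$

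Take expectations. Apply (C.2), (C.6), and Jensen's inequality with $\mathbb Et_\theta\le9N$. ∎

## D Proofs of Section 4

**Proof of Lemma 4.2.** The claim is immediate for constant $Q$, which settles $k=0$. Otherwise, let $\mathcal Z$ be the zero set of the nonzero polynomial $Q^2-\Delta^2$. A cube in which $|Q|\le\Delta$ holds somewhere but not everywhere meets $\mathcal Z$. It suffices to show that at most $\kappa_0\rho^{d-1}$ cubes meet $\mathcal Z$.

For $d=1$, the set $\mathcal Z$ has at most $2k$ points, so $\kappa_0=4k$ works.

For $d\ge2$, which is needed only for Theorem A.2, we use the theorem of Wongkew (1993) in the following form. Intersect the zero set of a nonzero polynomial with a ball of radius $R$. For $h\le R$, the $h$-neighbourhood of this intersection has volume at most $KhR^{d-1}$, where $K$ depends only on the degree and $d$. Take $h=\sqrt d$ and a ball of radius $\rho\sqrt d$ containing $[0,\rho]^d$. The neighbourhood contains every cube of the tiling that meets $\mathcal Z$, which gives the count. ∎

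**Proof of Lemma 4.3.** *(i)* In an initialized bin, $|\det(v_1,\dots,v_p)|$ starts at $\eta_B^p$. The average of a full bucket $(i,\pm)$ has $i$-th coordinate larger than $2$ in absolute value in the current basis. Each replacement therefore at least doubles the absolute determinant.

All basis vectors lie in $[0,1]^p$, so at most $\log_2(p!\,\eta_B^{-p})$ stages are completed. Stage $s$ receives at most $2psm$ samples. Hence

$$n_B\le\kappa m\ln^2(e/\eta_B).$$

A bin that is never initialized has $n_B<m$.

Consider a dyadic cube of $\rho^d$ bins. Only the first $\lfloor\kappa_0\rho^{d-1}\rfloor$ of its bins to complete their pilots can have $\rho_B>\rho$. Overall, at most $\kappa_0q^d/\rho$ initialized bins have $\rho_B>\rho$. In particular, at most $\kappa_0q^{d-1}$ have $\rho_B=\infty$. Summing over dyadic $\rho$,

$$\sum_Bn_B^2\le\kappa m^2\Big(q^d+\kappa_0q^d\sum_\rho\frac{\ln^4(2e\rho)}\rho+\kappa_0q^{d-1}\ln^4(e/\delta)\Big).$$

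The series converges, and $\kappa_0=0$ if $\beta\le1$. The claim follows from $q^{d-1}y\le q^d+y^d$ for $y\ge0$ and $q^d\le\kappa(1+(L/\delta)^{d/\beta})$.

*(ii)* Let $\Sigma$ be a sum of at most $m'$ noise terms, each selected before it is revealed. The exponential supermartingale and Fatou's lemma give $\mathbb Ee^{t\Sigma}\le e^{t^2m'/2}$ for all real $t$. Hence $\|\Sigma/m'\|_u\le K_u/\sqrt{m'}$, with $K_u$ depending only on $u$.

Let $\bar\xi_B$ be the total noise ever placed in the pilot of $B$, divided by $m$. Let $\bar\xi_{B,s,i,\pm}$ be the total noise ever placed in bucket $(i,\pm)$ during stage $s$, divided by $sm$. These variables are defined even if the pilot or bucket is never filled. Their $L^u$ norms are at most $K_u\delta$ and $K_u\delta/\sqrt s$, respectively. Put

$$\Gamma_B=\delta+\sum_\rho\rho^{-d-1}\sum_{B'\subset B^\rho}|\bar\xi_{B'}|+\sup_{s,i,\pm}|\bar\xi_{B,s,i,\pm}|.$$

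By Minkowski's inequality, the double sum has $L^u$ norm at most $K_u\delta\sum_\rho\rho^{-1}\le2K_u\delta$. The supremum has $u$-th moment at most $2p(K_u\delta)^u\sum_ss^{-u/2}$, which is finite for $u\ge3$. So all moments of $\Gamma_B/\delta$ are bounded as required. It remains to prove $|\hat f-f|\le\kappa\Gamma_B$ at covered points.

Definition 4.1 at $z_B$ gives a vector $\gamma_B$ such that

$$|f(z)-\langle\gamma_B,\phi_B(z)\rangle|\le\delta\rho^\beta\qquad\text{for all }\rho\text{ and }z\in B^\rho.\tag{D.1}$$

We claim that at all times after initialization,

$$|y_i-\langle\gamma_B,v_i\rangle|\le\kappa\Gamma_B\qquad\text{for }i=1,\dots,p.\tag{D.2}$$

For a pair $(v_i,y_i)$ obtained from a bucket, average (D.1) with $\rho=1$ over the bucket and add its noise. For an initial pair, the left side is at most $\eta_B\|\hat\gamma-\gamma_B\|_\infty$, and there are two cases.

Suppose that $\rho_B=\infty$. The polynomial $\langle\gamma_B,\phi_B\rangle$ is bounded by $2$ on $B$. Equivalence of norms on polynomials of degree at most $k$ gives $\|\gamma_B\|_\infty\le\kappa$. Since $\hat\gamma=0$ and $\eta_B=\delta$, (D.2) follows.

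Suppose that $\rho_B=\rho<\infty$. By (D.1), the objective of the initialization step, evaluated at $\gamma_B$, is at most

$$\Delta=\delta\rho^\beta+\sum_{B'\subset B^\rho}|\bar\xi_{B'}|.$$

The same is true at the minimizer $\hat\gamma$. Hence the average of $Q=\langle\hat\gamma-\gamma_B,\phi_B\rangle$ over each pilot used lies in $[-2\Delta,2\Delta]$. Bins are connected, so $Q$ attains this average somewhere in the corresponding bin. By Lemma 4.2, $|Q|\le2\Delta$ on an entire bin $B'\subset B^\rho$.

The coefficients of $Q$ in the basis $\phi_{B'}$ are therefore at most $\kappa\Delta$. Passing to $\phi_B$ translates each variable by at most $\rho$, so $\|\hat\gamma-\gamma_B\|_\infty\le\kappa\rho^k\Delta$. Multiplying by $\eta_B=\rho^{-(k+\beta+d+1)}$ proves (D.2).

Finally, at a covered point $z\in B$, (D.1) and (D.2) give

$$|\hat f(z)-f(z)|\le\delta+\sum_i|\alpha_i(z)|\,|y_i-\langle\gamma_B,v_i\rangle|\le\kappa\Gamma_B.$$

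Take $G_B=\kappa\Gamma_B/\delta$. ∎

**Proof of Proposition 4.4.** Let $G_j(z)$ be the variable $G_B$ of the bin of layer $j$ containing $z$. Since $|f|\le1$, the projection in the definition of $g_n$ increases neither $(f-g_n)_+$ nor $(g_n-f)_+$.

*Underestimation.* By Lemma 4.3(ii),

$$\sup_n\big(f(z)-g_n(z)\big)_+\le\sum_{j\ge0}\delta_j\big(G_j(z)-w_j\big)_+ .$$

A term with $\delta_j\le\varepsilon$ has mean at most $\kappa\delta_j$. For a term with $\delta_j>\varepsilon$, the inequality $(G-w)_+\le G^4/w^3$ bounds the mean by $\kappa\varepsilon\sqrt{\varepsilon/\delta_j}$. Both geometric series sum to at most $\kappa\varepsilon$. This proves (4.2).

*Overestimation.* The partitions are nested, so $G_j(\cdot)$ takes a single value $G_j(B)$ on each bin $B$ of layer $j+1$. Every sample sent to this bin contributes to (4.3) at most

$$F_B=\big(\delta_jG_j(B)+\delta_jw_j-2\varepsilon\big)_+ .$$

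Layer $j+1$ has at most $\kappa\mathcal M(\delta_{j+1})$ bins. The Cauchy–Schwarz inequality, the pathwise bound of Lemma 4.3(i), and Jensen's inequality give

$$\mathbb E\sum_Bn_BF_B\le\kappa\,\delta_j^{-2}\,\mathcal M(\delta_{j+1})\max_B\|F_B\|_2.\tag{D.3}$$

If $\delta_j>\varepsilon$, then $\mathcal M(\delta_{j+1})\le\kappa\mathcal M(\varepsilon)$ and $\|F_B\|_2\le\kappa\delta_jw_j$. So (D.3) is at most $\kappa\mathcal M(\varepsilon)/\sqrt{\varepsilon\delta_j}$.

If $\delta_j\le\varepsilon$, then $\mathcal M(\delta_{j+1})\le\kappa\mathcal M(\varepsilon)(\varepsilon/\delta_j)^{d/\beta}$. For the logarithmic term this uses $\ln(e/\delta)\le\ln(e/\varepsilon)\ln(e\varepsilon/\delta)$ for $\delta\le\varepsilon$. Also $\delta_jw_j\le\varepsilon$, so

$$F_B\le\big(\delta_jG_j(B)-\varepsilon\big)_+\le\varepsilon\big(\delta_jG_j(B)/\varepsilon\big)^{3+d/\beta}.$$

In this case (D.3) is at most $\kappa\mathcal M(\varepsilon)\delta_j/\varepsilon^2$.

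Summing the two geometric series over $j$ proves (4.3). ∎

**Proof of Theorem 4.5.** If $\varepsilon\ge1$, the regret is $c^*N\le N$. Since $N\varepsilon=\sqrt N\max\{\chi,H\}$, it suffices to prove $R(T)\le\kappa N\varepsilon$ when $\varepsilon<1$. Decompose

$$R(T)=\big(c^*N-\mathbb EW_\theta\big)+\mathbb E\sum_{n\le\theta}a_n\big(g_n(X_n)-r(X_n)\big).\tag{D.4}$$

The interval $I_i$ has length at most $\min\{2^i,C-A\}\le2^i\ell$. After rescaling it to $[0,1]$, the function $r$ is $(2^{i\beta}\Lambda,\beta)$-Hölder. So Proposition 4.4 applies when $2^i\varepsilon<1$. On the remaining intervals, $0\le g_n-r\le2\cdot2^i\varepsilon$, so the left sides of (4.2) and (4.3), with accuracy $2^i\varepsilon$, vanish.

*First term.* Let $U(x)=\sup_n(r(x)-g_n(x))_+$. For $x\in I_i$, (4.2) gives $\mathbb EU(x)\le\kappa2^i\varepsilon\le\kappa\varepsilon(\mu+x)$. By Lemma 2.1 and Fubini's theorem,

$$c^*-\mathbb E\inf_nc(g_n)\le\kappa\varepsilon\,\frac{P[(\mu+X)\mathbf 1_{\mathcal A}]}{\mu+P[X\mathbf 1_{\mathcal A}]}\le\kappa\varepsilon .$$

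Proposition 3.1 then bounds the first term of (D.4) by $\kappa(N\varepsilon+\sqrt N)\le\kappa N\varepsilon$.

*Second term.* Apply (4.3) on each $I_i$ and use $2^i\le\mu+x$ there. The second term of (D.4) is at most

$$2\varepsilon\,\mathbb E\sum_{n\le\theta}a_n(\mu+X_n)+\kappa\sum_{i\ge0}\frac{1+2^{i(1-1/\beta)}(\Lambda/\varepsilon)^{1/\beta}+\mathbf 1\{\beta>1\}\ln^4(e/\varepsilon)}{2^i\varepsilon}.$$

The first summand is at most $2\varepsilon\,\mathbb Et_\theta\le18N\varepsilon$. The choice of $\varepsilon$ gives $(\Lambda/\varepsilon)^{1/\beta}\le H^2$ and $\ln(e/\varepsilon)\le\ln(eN)$. The series is therefore at most $\kappa(\chi^2+H^2)/\varepsilon\le\kappa N\varepsilon$. ∎

## E Proofs of Appendix A

**Proof of Theorem A.1.** We use two families of instances. Each has a fixed law $P$, distinct durations $x_1,\dots,x_J$ with $1\le J\le N$, and rewards $r_\omega$ indexed by $\omega\in\{-1,1\}^J$. We have $r_\omega(x_j)=\omega_j\varepsilon$, and $r_\omega=0$ on the rest of the support of $P$.

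Let $n_j$ count the accepted tasks of duration $x_j$ up to round $\theta$, and put $\bar n=4N/J$. Write $\operatorname{avg}$ for the uniform average over $\omega$. Both families will satisfy, for every policy,

$$\mathbb E_\omega n_j^2\le\bar n^2\quad\text{for all }\omega,j,\qquad\qquad\operatorname{avg}c^*_\omega\ge\varepsilon/6.\tag{E.1}$$

*From (E.1) to regret.* Let $\omega$ and $\omega'$ differ only in coordinate $j$. Let $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ be the laws of the history up to round $\theta$. Their log-likelihood ratio involves only the $n_j$ Gaussian rewards observed at $x_j$. Since $\mathbb E\theta<\infty$, optional stopping gives

$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})=2\varepsilon^2\,\mathbb E_\omega n_j\le2\varepsilon^2\bar n.$$

The integral $\int(\sqrt{d\mathbb P_\omega}-\sqrt{d\mathbb P_{\omega'}})^2$ is at most this divergence. By the Cauchy–Schwarz inequality,

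$$|\mathbb E_\omega n_j-\mathbb E_{\omega'}n_j|\le\sqrt{2\mathbb E_\omega n_j^2+2\mathbb E_{\omega'}n_j^2}\,\sqrt{2\varepsilon^2\bar n}\le2\varepsilon\bar n\sqrt{2\bar n}.$$

The expected reward is $\varepsilon\sum_j\omega_j\mathbb E_\omega n_j$. Pairing sign vectors in each coordinate bounds its average by $J\varepsilon^2\bar n\sqrt{2\bar n}\le12N\varepsilon^2\sqrt{N/J}$. Therefore

$$\operatorname{avg}R_\omega(T)\ge N\varepsilon/12\qquad\text{whenever }\ \varepsilon\le\sqrt{J/N}\,/144.\tag{E.2}$$

*First family.* Take $J=1$, let $P$ be the point mass at $x_1=A$, and let $r_\omega$ be the constant $\omega\varepsilon$. The optimal rate is $\varepsilon$ for $\omega=1$ and $0$ for $\omega=-1$.

If $A\ge1/2$, then $n_1\le2N+1$. Otherwise $\mu\ge1/2$, and $n_1-1$ is at most a Poisson variable of mean at most $2N$. In both cases $\|n_1\|_2\le4N$, so (E.1) holds. With $\varepsilon=1/(144\sqrt N)$, (E.2) gives an instance with regret at least $\sqrt N/1728$.

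*Second family.* Suppose that $H\ge1$, and take $J=\lfloor\min\{N,H^2\}\rfloor$ and $h=\ell/J$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\varphi(1/2)=1$. Define

$$r_\omega(x)=\varepsilon\sum_{j=1}^J\omega_j\,\varphi\Big(\frac{x-A}h-j+1\Big),\qquad x_j=A+\Big(j-\frac12\Big)h.$$

At distance $y$, the remainder of the degree-$k$ Taylor polynomial of $r_\omega$ is at most

$$\kappa\varepsilon\min\{(y/h)^k,(y/h)^{k+1}\}\le\kappa\varepsilon(y/h)^\beta.$$

Thus $r_\omega$ is $(L,\beta)$-Hölder if $\kappa\varepsilon\le\Lambda J^{-\beta}$. The inequality $J\le H^2$ is equivalent to $\sqrt{J/N}\le\Lambda J^{-\beta}$. We may therefore take $\varepsilon=\sqrt{J/N}/\kappa$ with a sufficiently large $\kappa\ge144$.

Let $P$ give mass $\mu/J$ to each $x_j$ and mass $1-\mu$ to $A$, where $r_\omega$ vanishes. Offers of duration $x_j$ arrive at rate $1/J$ per unit of waiting time. Hence $n_j-1$ is at most a Poisson variable of mean $N/J\ge1$, and $\|n_j\|_2\le4N/J$.

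Let $J_+$ be the number of positive coordinates of $\omega$. Since $x_j\le A+\ell\le2$, (2.1) gives

$$\mu c_\omega^*\ge\frac\mu J\sum_{j:\,\omega_j=1}(\varepsilon-2c^*_\omega)\ge\mu\Big(\frac{\varepsilon J_+}J-2c_\omega^*\Big).$$

So $c_\omega^*\ge\varepsilon J_+/(3J)$, and (E.1) holds. By (E.2), some instance has regret at least $\sqrt{JN}/\kappa$, which has order $\min\{N,H\sqrt N\}$.

The larger of the two bounds has order $\min\{N,(1+H)\sqrt N\}$. This is the claim. ∎

**Proof of Theorem A.2.** Put $H=(L\sqrt N)^{d/(2\beta+d)}$. Since $L\ge1$ in our units, $H\ge1$ and $\ln^{2d}(eN)\le\kappa H$. The claimed order is $\min\{N,H\sqrt N\}$.

*Upper bound.* Set $\varepsilon=H/\sqrt N$, and decline every task if $\varepsilon\ge1$. Otherwise run Algorithm 1 with $g_n(Z_n)$ in place of $g_n(X_n)$, using one estimator (4.1) of accuracy $\varepsilon$ on $[0,1]^d$. Lemma 2.1 and Proposition 3.1 hold with the same proofs when $P$ denotes the joint law of $(X,Z)$.

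We have $\mu+X\ge1$ and $\mathcal M(\varepsilon)\le\kappa H^2$. Bounding the two terms of (D.4) as before gives

$$R(T)\le\kappa\big(\sqrt N+N\varepsilon+H^2/\varepsilon\big)\le\kappa H\sqrt N.$$

*Lower bound.* Use the second family above with $J=\lfloor\min\{N,H^2\}\rfloor$, all durations equal to $A$, and $n_j$ now counting accepted tasks by covariate. Place products of the bump $\varphi$ in $J$ disjoint subcubes of $[0,1]^d$ of side $1/\lceil J^{1/d}\rceil$. Give mass $\mu/J$ to each centre and mass $1-\mu$ to the origin.

The Hölder condition becomes $\kappa\varepsilon\le LJ^{-\beta/d}$. Since $J\le H^2$, it holds for $\varepsilon$ equal to a sufficiently small constant multiple of $\sqrt{J/N}$. The verification of (E.1) is unchanged, and (E.2) gives regret at least $\kappa^{-1}\min\{N,H\sqrt N\}$. ∎
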